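# ONLINE SUBMODULAR MINIMIZATION ON ARBITRARY LATTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the lattices on which submodular losses can be minimized online under full-information feedback: sublinear regret is possible exactly when the lattice has finite height. For height $n$, horizon $T$, and losses in $[-M,M]$, we obtain expected regret $O(M\sqrt{nT\log T}+Mn^2)$ on every lattice, including infinite and non-modular ones. When each step in the Hasse diagram costs $\lambda$, the worst-case rate over lattices of height $n$ is $M\min\{T,\sqrt{(1+\lambda n/M)nT}\}$. This holds up to a factor $\sqrt{\log T}$ and an additive $Mn^2$, and up to a constant factor for finite lattices when $\lambda\ge M$. On every geometric lattice, such as the subspaces of $\mathbb R^n$, the minimax rate is instead $\Theta(M\min\{T,\sqrt{(1+\lambda/M)nT}\})$. The main tool is a deterministic learner that, once told at most $n$ round numbers, has regret bounded independently of $T$.

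## 1 INTRODUCTION

We study online submodular minimization (OSM) when the decisions form an arbitrary lattice $L$. A loss $f:L\to[-M,M]$ is submodular if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ for all $x,y\in L$. In round $t$, the learner picks $X_t\in L$ and then observes a submodular loss $f_t$. Hazan & Kale (2012) introduced the case $L=2^{[n]}$.

Many natural decisions are not subsets. A learner may maintain a subspace $V\subseteq\mathbb R^n$ and pay $\mathbf 1\{v_t\notin V\}+\dim(A_tV)/n$ for a vector $v_t$ and a matrix $A_t$. It may also maintain a partition, a face of a convex body, or a subgroup. These lattices are generally not distributive, and some are infinite or non-modular.

Let $d$ be the shortest-path distance in the Hasse diagram of $L$, which is the Hamming distance on $2^{[n]}$. For $\lambda\ge0$, the regret with switching costs is

$$\mathcal R_T(\lambda):=\sum_{t=1}^T f_t(X_t)-\inf_{x\in L}\sum_{t=1}^T f_t(x)+\lambda\sum_{t=2}^T d(X_{t-1},X_t).\tag{1}$$

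Anonymous (2027) proved that its minimax expectation on $2^{[n]}$ is $\Theta(M\min\{T,\sqrt{(1+\lambda/M)nT}\})$ and proposed distributive lattices as a next step.

On $2^{[n]}$, the parameter $n$ is both $\log_2|L|$ and the *height*, the length of a longest chain. On other lattices the first quantity can be arbitrarily larger than the second. Which one governs regret?

Standard tools point to cardinality. Exponential weights gives $O(M\sqrt{T\log|L|})$. Uniform convergence cannot remove this dependence, since submodular losses can have linear Rademacher complexity already at height two (Appendix B). We show that height suffices nevertheless.

### 1.1 Our Contributions

**Results.** On every lattice of height $n$, our algorithm has expected standard regret $O(M\sqrt{nT\log T}+Mn^2)$. For $T\ge n^3$, no such lattice is therefore harder than $2^{[n]}$ by more than a logarithmic factor. Unbounded height forces linear regret.

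Switching costs separate lattices of equal height. Every geometric lattice has the same rate as $2^{[n]}$. For $\lambda\ge M$, some other lattices are harder by a factor of order $\sqrt n$, and no finite lattice is worse than that. Table 1 lists the bounds.

Table 1: Bounds on $\mathbb E[\mathcal R_T(\lambda)]$ at height $n$, with $\bar\lambda:=\lambda/M$. Each entry is also capped at order $MT$.

| Lattice | Result | Regret bound |
|---|---|---|
| Every lattice | Upper (Theorem 4) | $O\big(M\sqrt{(1+\bar\lambda n)nT\log T}+Mn^2\big)$ |
| Every finite lattice | Upper (Theorem 5) | $O\big(Mn\sqrt{(1+\bar\lambda)T}\big)$ |
| Some finite lattice | Lower (Theorem 7) | $\Omega\big(M\sqrt{(1+\bar\lambda n)nT}\big)$ |
| Every geometric lattice | Both (Theorems 6 and 8) | $\Theta\big(M\sqrt{(1+\bar\lambda)nT}\big)$ |

These results concern regret and not running time. Theorem 4 uses $T^{O(n)}$ experts, and Theorem 5 is nonconstructive. Theorem 6 needs one offline minimization per round.

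**Techniques.** We compete with a stronger benchmark, the best *nondecreasing sequence* of decisions. It changes at most $n$ times. Its values may be impossible to identify from the losses seen so far, but the times at which it changes take only $O(n\log T)$ bits to describe.

These times are all the learner needs. We run follow-the-leader on nondecreasing sequences and let its decision only descend at all other times. By uncrossing, the decision stays above the benchmark, so the restriction never excludes the benchmark. The decision also moves only $O(n^2)$ steps. Exponential weights over the possible sets of times completes the algorithm.

For the lower bound, we nest projective planes inside one another. Random subplanes hide the best decision and push the learner to the two distant ends of the current interval. This can be repeated $\Omega(n)$ times, since each repetition uses only three units of height.

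## 2 RELATED WORK

**Online submodular minimization.** Hazan & Kale (2012) obtained the optimal full-information rate on $2^{[n]}$, and Jegelka & Bilmes (2011) added combinatorial constraints. The closest work is Anonymous (2027), which rounds subgradient iterates with one shared threshold. Theorems 6 and 8 extend its full-information characterization to geometric lattices. Recent papers study instance-dependent regret (Li et al., 2026) and bandit feedback (Farzin et al., 2026), again for set functions. We know of no earlier regret bound on general lattices that is independent of $|L|$.

**Submodular functions on lattices.** Our comparisons of minimizers are in the style of Topkis (1978). Offline minimization on products of non-distributive lattices was studied by Krokhin & Larose (2008) and Kuivinen (2011), and a recent preprint (arXiv:2612.47210) covers products of finite modular lattices. Hamada & Hirai (2021) use convexity of the Lovász extension on a CAT(0) complex, which relies on modularity. Our general bounds use no convex extension.

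**Online learning with experts and switching costs.** Indexing experts by small sets of rounds is due to Ben-David et al. (2009), who select the mistake rounds of a realizable classifier. Height bounds the mistakes of the closure algorithm (Helmbold et al., 1990). Our contribution here is Lemma 3, which supplies suitable rounds for real-valued losses without realizability. We also use the be-the-leader argument (Kalai & Vempala, 2005) and lazy sampling from exponential weights (Geulen et al., 2010). See Altschuler & Talwar (2018) for switching costs on finite action sets.

## 3 PROBLEM SETTING AND PRELIMINARIES

The adversary is oblivious, so $f_1,\dots,f_T$ are fixed before play. The learner knows $L$, $T$, $M$, and $\lambda$. Unless stated otherwise, $L$ has finite height $n\ge1$, and hence a least element $\bot$ and a greatest element $\top$. Proofs missing from the main text are in Appendix A.

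Let $\rho(x)$ be the length of a longest chain from $\bot$ to $x$. The function $\rho$ is strictly increasing, and $d(x,y)\le\rho(y)-\rho(x)$ whenever $x\le y$. It need not be submodular. The lattice is *geometric* if $\rho$ is submodular and every element is a join of atoms. Examples include subsets, partitions, subspaces over any field, and flats of any matroid.

A *path* is a sequence $z_1\le\dots\le z_t$ in $L$. Paths of length $t$ form a lattice of finite height under coordinatewise operations, and

$$F_t(z):=\sum_{s=1}^t f_s(z_s)$$

is submodular on it. We write $\mathcal R_T^\uparrow(\lambda)$ for (1) with the benchmark replaced by the minimum of $F_T$ over paths. Constant paths show that $\mathcal R_T(\lambda)\le\mathcal R_T^\uparrow(\lambda)$.

**Lemma 1.** *A bounded submodular function on a lattice of finite height has a least minimizer and a greatest minimizer.*

**Lemma 2.** *For any sequence $x_0=\bot,x_1,\dots,x_T$ in $L$,*

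$$\sum_{t=1}^T d(x_{t-1},x_t)\le2\sum_{t=1}^T\big(\rho(x_t)-\rho(x_t\wedge x_{t-1})\big)\le2n\,\big|\{t:x_t\not\le x_{t-1}\}\big|.$$

We will also use the trivial bound $|f_t(x)-f_t(y)|\le2M\,d(x,y)$.

## 4 ALGORITHMS AND EXPECTED-REGRET GUARANTEES

### 4.1 ARBITRARY LATTICES

Fix a set $S\subseteq[T]$, whose elements we call *gates*. The *gated leader* $J^S_0,J^S_1,\dots$ starts at $J_0^S=\bot$ and is defined recursively. After round $t$, let

$$\mathcal P_t:=\{\text{paths }z_{1:t}:\ z_s\le J^S_{s-1}\text{ for every }s\in[t]\setminus S\}.$$

This is a sublattice containing the all-$\bot$ path. Let $Z^t$ be the least minimizer of $F_t$ on $\mathcal P_t$, and set $J_t^S:=Z^t_t$. Then $J_t^S$ depends only on $f_{1:t}$ and $S\cap[t]$, and

$$J^S_t\le J^S_{t-1}\qquad\text{for every }t\notin S.\tag{2}$$

Expert $S$ plays $J^S_{t-1}$ in round $t$.

**Lemma 3.** *For every loss sequence there is a set $S$ with $|S|\le n$ such that*

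$$\sum_{t=1}^T f_t(J^S_{t-1})\le\min_{\text{paths }z}F_T(z)+4Mn^2.$$

*Proof.* Let $Y$ be the least minimizer of $F_T$ over all paths, and put $Y_0=\bot$. Take $S:=\{t:Y_t\ne Y_{t-1}\}$, so that $|S|\le n$, and write $J=J^S$.

We prove by induction that $Y_{1:t}\in\mathcal P_t$ and $Y_{1:t}\le Z^t$. If $t\notin S$, then $Y_t=Y_{t-1}\le J_{t-1}$. If $t\in S$, round $t$ adds no constraint. In both cases $Y_{1:t}\in\mathcal P_t$.

It follows that $Y_{1:t}\vee Z^t\in\mathcal P_t$, so $F_t(Y_{1:t}\vee Z^t)\ge F_t(Z^t)$. Submodularity gives

$$F_t(Y_{1:t}\wedge Z^t)\le F_t(Y_{1:t}).$$

The sequence $(Y_{1:t}\wedge Z^t,Y_{t+1},\dots,Y_T)$ is still a path, because $Y_t\wedge Z^t_t\le Y_{t+1}$. It lies below $Y$ and has no larger loss, so it equals $Y$. Thus $Y_{1:t}\le Z^t$, which completes the induction.

The first $t-1$ entries of $Z^t$ form a path in $\mathcal P_{t-1}$. Hence $F_t(Z^t)\ge F_{t-1}(Z^{t-1})+f_t(J_t)$. Summing over $t$ and using $Y\in\mathcal P_T$,

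$$\sum_{t=1}^T f_t(J_t)\le F_T(Z^T)\le F_T(Y).\tag{3}$$

By (2) and Lemma 2, the total movement of $J$ is at most $2n^2$. Replacing $J_t$ by $J_{t-1}$ in (3) therefore costs at most $4Mn^2$. □

To combine the experts, assume $T\ge2n$ and put $p:=n/T$. Define a prior $\pi$ by scanning $t=1,\dots,T$ and making $t$ a gate with probability $p$, stopping once there are $n$ gates. Let

$$P_t(S)\propto\pi(S)\exp\Big(-\eta\sum_{s<t}f_s(J^S_{s-1})\Big).$$

The *gated-leader algorithm* draws $S_1\sim P_1$ and plays $X_t=J^{S_t}_{t-1}$. After round $t$, it obtains $S_{t+1}\sim P_{t+1}$ from $S_t$ by a maximal coupling.

**Theorem 4.** *Let $L$ be any lattice of height $n$, let $T\ge2n$, and put $K:=n\ln(T/n)+2n$. With a suitable $\eta$, the gated-leader algorithm satisfies*

$$\mathbb E[\mathcal R_T(\lambda)]\le\mathbb E[\mathcal R^\uparrow_T(\lambda)]\le\sqrt{2M(M+8\lambda n)KT}+(4M+2\lambda)n^2.$$

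*Falling back on a fixed action when its bound $2MT$ is smaller, or when $T<2n$, gives for all $T$*

$$\mathbb E[\mathcal R_T(\lambda)]=O\Big(M\min\Big\{T,\ \sqrt{(1+\bar\lambda n)nT\log(2T)}+n^2\Big\}\Big).$$

For $\lambda\ge M$, a variational version of Lemma 3 removes the logarithm on finite lattices.

**Theorem 5.** *For every finite lattice of height $n$, some randomized algorithm satisfies, on every oblivious loss sequence,*

$$\mathbb E[\mathcal R_T(\lambda)]\le4n\sqrt{M(2M+\lambda)T}.$$

### 4.2 GEOMETRIC LATTICES

Here one random scalar suffices. Draw $\theta\sim\mathrm{Unif}(0,\Lambda)$ once, and let $X_t$ be the least minimizer of

$$\sum_{s<t}f_s(x)+\theta\rho(x).\tag{4}$$

The scalar $\theta$ plays the role of the shared threshold of Anonymous (2027).

**Theorem 6.** *On every geometric lattice of height $n$, finite or infinite, rule (4) with $\Lambda=\sqrt{8M(2M+\lambda)T/n}$ satisfies*

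$$\mathbb E[\mathcal R_T(\lambda)]\le\sqrt{8M(2M+\lambda)nT}.$$

## 5 LOWER BOUNDS

**Theorem 7.** *For all $n\ge6$ and $T\ge1$, there is a finite graded lattice of height $n$ with the following property. For every $\lambda\ge0$ and every randomized algorithm, some oblivious sequence of submodular losses in $[-M,M]$ forces*

$$\mathbb E[\mathcal R_T(\lambda)]=\Omega\Big(M\min\big\{T,\sqrt{(1+\bar\lambda n)nT}\big\}\Big).$$

*Proof sketch.* Each of $\Theta(n)$ phases takes place in a projective plane. The loss is a random sign times the centered dimension, plus a penalty for lying outside a shrinking random subplane. The penalty confines the learner to the bottom and the top of the plane. The comparator uses a surviving point or line, whichever the signs favor. That element is expanded into the lattice for the later phases, so the bottom and the top are always $\Omega(n)$ steps apart.

Theorems 5 and 7 show that, for $\lambda\ge M$, the worst-case minimax regret over finite lattices of height $n$ is $\Theta(\min\{MT,n\sqrt{M\lambda T}\})$.

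**Theorem 8.** *On every lattice of height $n$, the minimax value of $\mathbb E[\mathcal R^\uparrow_T(\lambda)]$ is*

$$\Omega\Big(M\min\big\{T,\sqrt{(1+\bar\lambda)nT}\big\}\Big).$$

*On every geometric lattice of height $n$, the same bound holds for $\mathbb E[\mathcal R_T(\lambda)]$.*

Thus Theorem 6 is tight on each geometric lattice. For $\lambda=0$ and $T\ge n^3$, the bound on $\mathcal R_T^\uparrow$ in Theorem 4 is tight up to $\sqrt{\log T}$ on each lattice.

**Corollary 9.** *Fix $M$, $\lambda$, and any lattice with at least two elements. If its height is finite, the minimax expected regret is $\widetilde\Theta(\sqrt T)$. Otherwise, it is at least $MT$ for every $T$, even when $\lambda=0$.*

## 6 CONCLUSION

Finite height characterizes the lattices on which online submodular minimization is possible. Without switching costs, the $\sqrt{nT}$ rate for subsets extends to all such lattices up to a logarithm and a term independent of $T$. With switching costs, geometric lattices keep the rate for subsets, while the worst lattices lose a factor $\sqrt n$.

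We have not determined whether the factor $\sqrt{\log T}$ and the term $Mn^2$ are needed for small $\lambda$. It is also open whether Theorem 4 can be achieved with polynomially many calls to an offline minimizer.

## A DEFERRED PROOFS

### A.1 Proofs of the preliminary lemmas

*Proof of Lemma 1.* Let the lattice have height $h$, and normalize $\inf f=0$. Submodularity then gives $f(x\wedge y)\le f(x)+f(y)$.

For $\varepsilon>0$, the meet $z_\varepsilon$ of the set $\{f\le\varepsilon\}$ is already the meet of at most $h+1$ of its elements. Hence $f(z_\varepsilon)\le(h+1)\varepsilon$. As $\varepsilon\downarrow0$, the element $z_\varepsilon$ can only increase, so it is eventually a constant $z$. Then $f(z)=0$, and $z$ lies below every minimizer. Reversing the order gives the greatest minimizer. □

*Proof of Lemma 2.* Travelling through $x_t\wedge x_{t-1}$ gives

$$d(x_{t-1},x_t)\le2\big(\rho(x_t)-\rho(x_t\wedge x_{t-1})\big)+\rho(x_{t-1})-\rho(x_t).$$

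The last two terms telescope to $-\rho(x_T)\le0$. The bracket is at most $n$, and it vanishes when $x_t\le x_{t-1}$. □

### A.2 Proof of the regret bound for arbitrary lattices

*Proof of Theorem 4.* Since $p\le1/2$, every $S$ with $|S|\le n$ has $\pi(S)\ge p^n(1-p)^T\ge e^{-K}$. The experts' losses and the distributions $P_t$ are determined by the oblivious loss sequence.

For losses in $[-M,M]$, exponential weights has regret at most $\eta^{-1}\ln(1/\pi(S))+\eta M^2T/2$ against expert $S$ (Cesa-Bianchi & Lugosi, 2006, Chapter 2). With Lemma 3, this gives

$$\mathbb E[\mathcal R_T^\uparrow(0)]\le\frac K\eta+\frac{\eta M^2T}2+4Mn^2.$$

It remains to bound movement. Pointwise, $P_{t+1}\ge e^{-2\eta M}P_t$, so $\mathbb P(S_{t+1}\ne S_t)\le2\eta M$. The density $P_t/\pi$ depends only on $S\cap[t-1]$, so $\mathbb P(t\in S_t)\le p$. If neither event occurs, (2) gives $X_{t+1}\le X_t$. Since $X_1=\bot$, Lemma 2 yields

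$$\mathbb E\sum_{t=2}^Td(X_{t-1},X_t)\le2n(2\eta MT+n).$$

Therefore

$$\mathbb E[\mathcal R_T^\uparrow(\lambda)]\le\frac K\eta+\frac{\eta M(M+8\lambda n)T}2+(4M+2\lambda)n^2.$$

Optimizing $\eta$ proves the first claim.

For the second claim, if $\lambda n^2\le MT$, then $\lambda n^2\le n\sqrt{M\lambda T}$, which the square-root term absorbs. If $\lambda n^2>MT$ or $T<2n$, the claimed bound is of order $MT$. □

### A.3 Proof of the logarithm-free bound

*Proof of Theorem 5.* First let $\omega=f_{1:T}$ be drawn from a known distribution with finite support. Let $\mathcal F_t$ be generated by $f_{1:t}$.

Consider pairs $(Y,J)$ of $L^T$-valued functions of $\omega$ such that:

- $Y(\omega)$ is a path;
- $J_t$ is $\mathcal F_t$-measurable;
- $Y_t\le J_t$ for all $t$.

The path $Y$ may depend on the future. Set $Y_0=J_0=\bot$ and fix $\beta>0$. Among these finitely many pairs, choose one minimizing

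$$\mathbb E\Big[F_T(Y)+\beta\sum_{t=1}^T\rho(J_t)\Big].$$

Comparing with the best constant path and $J\equiv\top$ gives

$$\mathbb E F_T(Y)\le\mathbb E\min_x\sum_tf_t(x)+\beta nT.\tag{5}$$

Optimality has two immediate consequences:

1. Each $Y(\omega)$ minimizes $F_T$ among paths below $J(\omega)$.
2. On each cell $A$ of $\mathcal F_t$, we have $J_t=\bigvee_{\omega\in A}Y_t(\omega)$.

**Loss of $J$.** Fix a cell $A$ of $\mathcal F_t$. Let $Z^t$ be the greatest minimizer of $F_t$ among paths below $J_{1:t}$. It is the same for all $\omega\in A$.

For $\omega\in A$, replacing $Y_{1:t}$ by $Y_{1:t}\wedge Z^t$ leaves a path below $J$. By the first consequence, $F_t(Y_{1:t}\wedge Z^t)\ge F_t(Y_{1:t})$. Submodularity gives $F_t(Y_{1:t}\vee Z^t)\le F_t(Z^t)$, and so $Y_{1:t}\le Z^t$.

The second consequence now implies $Z^t_t=J_t$. Telescoping as in (3),

$$\sum_tf_t(J_t)\le F_T(Z^T)=F_T(Y).\tag{6}$$

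**Movement of $J$.** On a cell $A$ of $\mathcal F_t$, replace $Y_t$ by $Y_{t-1}$ and $J_t$ by $J_t\wedge J_{t-1}$, leaving everything else unchanged. The new pair is feasible, so

$$\beta\big(\rho(J_t)-\rho(J_t\wedge J_{t-1})\big)\le2M\,\mathbb P(Y_t\ne Y_{t-1}\mid A).$$

Each path changes at most $n$ times. Averaging over $A$, summing over $t$, and applying Lemma 2 gives

$$\mathbb E\sum_td(J_{t-1},J_t)\le4Mn/\beta.\tag{7}$$

By (5), (6), and (7), the deterministic strategy $X_t=J_{t-1}$ has expected regret at most $\beta nT+4Mn(2M+\lambda)/\beta$. Optimizing $\beta$ gives $R:=4n\sqrt{M(2M+\lambda)T}$.

**Removing the prior.** By the finite minimax theorem, for each finite set of loss sequences some randomized strategy has expected regret at most $R$ on all of them.

Represent a strategy by one distribution on $L$ for each history of losses and actions. Since $L$ is finite, the space of strategies is compact in the product topology. The expected regret on a fixed sequence is a polynomial in finitely many coordinates, so requiring it to be at most $R$ defines a closed set. These sets have the finite intersection property. Hence one strategy belongs to all of them. □

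### A.4 Proof of the regret bound for geometric lattices

The first lemma adapts the subgradient bound of Jegelka & Bilmes (2011).

**Lemma 10.** *On a geometric lattice, a submodular $f:L\to[-M,M]$ has total variation at most $4M$ along every chain.*

*Proof.* It suffices to consider a maximal chain $\bot=c_0<\dots<c_n=\top$. Choose atoms $a_j$ with $c_j=c_{j-1}\vee a_j$. Let $j_1<\dots<j_s$ index the steps on which $f$ increases. Put $q_0=\bot$ and $q_l=q_{l-1}\vee a_{j_l}$.

For $j=j_l$, we have $q_{l-1}\le c_{j-1}$ and $q_l\vee c_{j-1}=c_j$. Also $q_l\wedge c_{j-1}=q_{l-1}$, because $\rho(q_l)\le\rho(q_{l-1})+1$ and $q_l\not\le c_{j-1}$. Thus

$$f(c_j)-f(c_{j-1})\le f(q_l)-f(q_{l-1}).$$

The positive increments therefore sum to at most $M-f(\bot)$. The total variation is at most $2(M-f(\bot))-(f(\top)-f(\bot))\le4M$. □

**Lemma 11.** *Let $L$ be geometric, and let $F,f$ be bounded submodular functions with $|f|\le M$. For $\alpha\in[0,1]$ and $\theta>0$, let $u_\alpha(\theta)$ be the least minimizer of $F+\alpha f+\theta\rho$. Then*

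$$\int_0^\Lambda d(u_0(\theta),u_1(\theta))\,d\theta\le4M.$$

*Proof.* **Comparison of minimizers.** We claim that

$$\theta-\theta'>2M|\alpha-\alpha'|\quad\Longrightarrow\quad u_\alpha(\theta)\le u_{\alpha'}(\theta').\tag{8}$$

Call these minimizers $u,u'$ and their objectives $G,G'$. Submodularity and the optimality of $u'$ give $G'(u\wedge u')\le G'(u)$. If $u\wedge u'<u$, then

$$G(u\wedge u')-G(u)\le2M|\alpha-\alpha'|-(\theta-\theta')<0,$$

contradicting the optimality of $u$.

In particular, $u_\alpha$ is nonincreasing and takes at most $n+1$ values. It is right-continuous, since its right limit at $\theta$ is a minimizer at $\theta$ lying below $u_\alpha(\theta)$. Each value is therefore taken on an interval of positive length.

Fix $\alpha$ and an interior point of each such interval. By (8), for all $\alpha'$ close enough to $\alpha$, the functions $u_{\alpha'}$ and $u_\alpha$ agree at these points. Both then take all their values in the range of $u_{\alpha'}$, a chain $c_0<\dots<c_r$. Both are least minimizers over this chain.

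**Stability on a chain.** Put $w_j=\rho(c_j)-\rho(c_{j-1})$. For $g\in\mathbb R^r$, let $\theta_j(g)$ be the slope, over the $j$th step, of the least concave majorant of the points $(\sum_{l\le i}w_l,\sum_{l\le i}g_l)$, $0\le i\le r$. The least $i$ minimizing $\sum_{l\le i}(\theta w_l-g_l)$ is at least $j$ exactly when $\theta<\theta_j(g)$.

We have $\sum_jw_j\theta_j(g)=\sum_jg_j$. Each $\theta_j$ is also nondecreasing in $g$, since increasing $g$ cannot lower the least minimizing index. Following Crandall & Tartar (1980), let $\bar g$ be the coordinatewise maximum of $g$ and $g'$. Then

$$\sum_jw_j|\theta_j(g)-\theta_j(g')|\le\sum_jw_j\big(2\theta_j(\bar g)-\theta_j(g)-\theta_j(g')\big)=\|g-g'\|_1.$$

Take $-g$ and $-g'$ to be the increments of $F+\alpha f$ and $F+\alpha'f$ along the chain. By Lemma 10,

$$D(\alpha,\alpha'):=\int_0^\Lambda d(u_\alpha(\theta),u_{\alpha'}(\theta))\,d\theta\le\|g-g'\|_1\le4M|\alpha-\alpha'|$$

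for all $\alpha'$ near $\alpha$. Since $D$ satisfies the triangle inequality, $\alpha\mapsto D(0,\alpha)$ is continuous with all Dini derivatives at most $4M$. Hence $D(0,1)\le4M$. □

*Proof of Theorem 6.* Telescoping the minimum values of (4) gives, for every $x$,

$$\sum_tf_t(X_{t+1})\le\sum_tf_t(x)+\theta n.$$

Lemma 11 gives $\mathbb E\,d(X_t,X_{t+1})\le4M/\Lambda$. Thus $\mathbb E[\mathcal R_T(\lambda)]\le n\Lambda/2+4M(2M+\lambda)T/\Lambda$, and substituting $\Lambda$ finishes the proof. □

### A.5 Lower bound analysis

We use blocks of repeated random signs, as in Anonymous (2027, Lemma 17). Given an integer $1\le k\le T$ and $\gamma\ge0$, set

$$m=\lfloor T/k\rfloor,\qquad B=\min\{m,1+\lfloor\gamma\rfloor\},\qquad N=\lfloor m/B\rfloor.$$

There are $k$ phases of $m$ rounds, each containing $N$ blocks of $B$ rounds. Rounds outside the blocks have zero loss. Every block receives an independent uniform sign. Let $\Xi_i$ be the sum of the signs in phase $i$.

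Since $\mathbb E\Xi_i^4\le3N^2$, Hölder's inequality gives $\mathbb E|\Xi_i|\ge\sqrt{N/3}$. Using $N\ge m/(2B)$ and $km\ge T/2$,

$$\sum_{i=1}^kB\,\mathbb E|\Xi_i|\ge k\sqrt{Bm/6}\ge\frac1{2\sqrt6}\min\big\{T,\sqrt{(1+\gamma)kT}\big\}.\tag{9}$$

All losses below are generated independently of the learner. Averaging therefore yields a fixed oblivious sequence with the same lower bound.

**Lemma 12.** *Consider a block with sign $\xi$. Let $\psi:L\to[-1,1]$ be determined before the block and $\kappa$-Lipschitz for $d$, and let $c>0$ satisfy $c\kappa(B-1)\le\lambda$. Suppose that in every round $t$ of the block, conditionally on $\xi$ and the adversary's earlier choices, $f_t(x)$ has expectation at least $c\xi\psi(x)$ for every $x$. Then the learner's expected loss plus switching cost within the block is nonnegative.*

*Proof.* Let $X$ be the first action in the block, and let $C$ be the movement inside the block. Then

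$$\sum_tc\xi\psi(X_t)\ge cB\xi\psi(X)-c\kappa(B-1)C\ge cB\xi\psi(X)-\lambda C.$$

The first term has mean zero, because $\psi(X)$ is independent of $\xi$. □

*Proof of Theorem 8.* For $a\not\le w$, define

$$f^{+1}_{a,w}(x)=M\big(2\cdot\mathbf 1\{x\not\le w\}-1\big),\qquad f^{-1}_{a,w}(x)=M\big(2\cdot\mathbf 1\{x\not\ge a\}-1\big).\tag{10}$$

The first function is submodular. Indeed, if $x\vee y\not\le w$, then at least one of $x,y$ is not below $w$, and if $x\wedge y\not\le w$, then neither is. The second function is its order dual.

With $\psi(x)=2\cdot\mathbf 1\{x\ge a\}-1$, we have $f^\xi_{a,w}\ge M\xi\psi$. Moreover, $f^\xi_{a,w}$ equals $M\xi$ above $a$ and $-M\xi$ below $w$.

Take $k=\min\{n,T\}$ and $\gamma=\bar\lambda/2$. In phase $i$, use $f^\xi_{a_i,w_i}$ for pairs specified below. By Lemma 12, the learner's expected total cost is nonnegative. A comparator that can be placed either above $a_i$ or below $w_i$, separately for each phase, has loss $-MB\sum_i|\Xi_i|$. By (9), it suffices to exhibit such a comparator.

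On an arbitrary lattice, take a chain $c_0<\dots<c_n$ and $(a_i,w_i)=(c_i,c_{i-1})$. Choosing either $c_{i-1}$ or $c_i$ in each phase $i$ always gives a path.

On a geometric lattice, take atoms $a_1,\dots,a_n$ with join $\top$, and let $w_i=\bigvee_{j\ne i}a_j$. Since $\rho(w_i)\le n-1$, we have $a_i\not\le w_i$. For any $I\subseteq[n]$, the fixed element $\bigvee_{i\in I}a_i$ is above $a_i$ for $i\in I$ and below $w_i$ for $i\notin I$. □

*Proof of Corollary 9.* For finite height, the upper bound is Theorem 4. The lower bound is the preceding argument with one phase and $(a,w)=(\top,\bot)$.

For unbounded height, use the binary-search argument of Littlestone (1988) on a chain of $2^T$ elements. In each round, let $w<a$ be the two middle elements of the surviving segment. Present $f^\xi_{a,w}$ with a fresh sign $\xi$, and keep the half whose loss is $-M$. The learner's expected loss is nonnegative, and the last survivor has total loss $-MT$. □

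For Theorem 7, let $P_q$ denote the subspace lattice of $\mathbb F_q^3$. Its elements other than $\bot,\top$ are *points* and *lines*. A *subplane of order $s$* is a sublattice isomorphic to $P_s$.

**Lemma 13.** *For every $m\ge1$, there are a prime power $q$ and subplanes $\Pi_v\subseteq P_q$, indexed by binary strings $v$ of length at most $m$, such that:*

1. *$\Pi_{v0},\Pi_{v1}\subseteq\Pi_v$ and $\Pi_{v0}\cap\Pi_{v1}=\{\bot,\top\}$.*
2. *Each $\Pi_v$ with $|v|=m$ contains a point $p_v$ and a line $\ell_v$, and all these elements together form an antichain $Z$.*

*Proof.* Let $s\ge4$ be a prime power. The subfield $\mathbb F_s\subseteq\mathbb F_{s^3}$ gives a subplane of order $s$ in $P_{s^3}$. Consider its image under a uniformly random invertible linear map. The expected number of points and lines common to the two subplanes is

$$\frac{2(s^2+s+1)^2}{s^6+s^3+1}<1.$$

So $P_{s^3}$ contains two subplanes of order $s$ that share only $\bot$ and $\top$. Put $r=2^{m+1}$ and $q=r^{3^m}$, and apply this fact recursively. The resulting leaves have order $r$.

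Pick any point $p_v$ in each leaf. A point of $P_q$ lies on at most $r+1$ lines of a given leaf, since a point on two of them belongs to that leaf. The chosen points therefore meet at most $2^m(r+1)<r^2+r+1$ lines of each leaf. Let $\ell_v$ be one of the remaining lines of $\Pi_v$. □

*Proof of Theorem 7.* Take $k=\min\{\lfloor n/6\rfloor,T\}$ and $\gamma=\bar\lambda n$, and apply Lemma 13 with the phase length $m$.

**The lattice.** For a finite lattice $H$, form $P_q[H]$ by replacing each element of $Z$ with a copy of $H$. Regard every other element as a one-element copy, and order distinct copies as in $P_q$.

This is a lattice. For elements in copies over incomparable $z,z'$, the meet is the top of the copy over $z\wedge z'$, and the join is the bottom of the copy over $z\vee z'$. The projection $\sigma:P_q[H]\to P_q$ is a lattice homomorphism. Since $Z$ is an antichain, the height of $P_q[H]$ exceeds that of $H$ by exactly three.

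Let $H_0$ be a chain of length $n-3k\ge n/2$, and put $H_i=P_q[H_{i-1}]$. Then $H_k$ has height $n$. Each copy of an $H_i$ in $H_k$ is an interval. Every element outside such a copy is below all of it, above all of it, or incomparable to all of it.

Form $L$ from $H_k$ by subdividing each covering pair $x<y$ with $\rho(y)-\rho(x)-1$ *new* elements. Subdividing a covering pair preserves the lattice property and all old meets and joins. A new element has a unique upper cover and a unique lower cover, so it is never the meet or join of an incomparable pair. The lattice $L$ is graded of height $n$, and hence $|\rho(x)-\rho(y)|\le d(x,y)$.

**The losses.** Phase $i$ has a current copy $Q$ of $H_{k-i+1}$, with bottom $a$ and top $b$. Initially $Q=H_k$. Each round of the phase appends a fresh uniform bit to an initially empty string $v$. In a block with sign $\xi$, the loss is $f_t=(M/11)g$, where

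$$g(x)=\begin{cases}
\xi\big(\tfrac23\dim\sigma(x)-1\big)+4\cdot\mathbf 1\{\sigma(x)\notin\Pi_v\},&x\in Q,\\
-\xi,&x\in H_k,\ x<a,\\
\xi,&x\in H_k,\ x>b,\\
5,&x\in H_k\text{ incomparable to }Q,\\
11,&x\text{ new}.
\end{cases}$$

Note that $g(a)=-\xi$, that $g(b)=\xi$, and that $-1\le g\le5$ on $H_k$. At the end of the phase, the next copy is the one over $p_v$ if $\Xi_i\ge0$, and the one over $\ell_v$ otherwise.

**Submodularity.** Dimension is modular on $P_q$. The function $\mathbf 1\{\cdot\notin\Pi_v\}$ is submodular, because $\Pi_v$ is a sublattice and every incomparable pair in $P_q$ has meet $\bot$ or join $\top$. Thus $g$ is submodular on $Q$. Up to symmetry, the remaining incomparable pairs $x,y$ are as follows.

- If one is new, then $g(x)+g(y)\ge10$, while their meet and join lie in $H_k$. In the other cases both belong to $H_k$.
- If both are below $a$, or both are above $b$, all four values coincide.
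- If both are incomparable to $Q$, each has the largest value of $g$ on $H_k$.
- If $x$ is incomparable to $Q$ and $y\le a$, then $g(x\wedge y)=g(y)$ and $g(x\vee y)\le g(x)$. The case $y\ge b$ is dual.
- If $x$ is incomparable to $Q$ and $y\in Q$, then $x\wedge y<a$ and $x\vee y>b$. These two values sum to $0\le g(x)+g(y)$.

**The learner's cost.** Let $\psi(x)$ be the number

$$2\,\frac{\rho(x)-\rho(a)}{\rho(b)-\rho(a)}-1$$

clipped to $[-1,1]$. Since $\rho(b)-\rho(a)\ge n/2$, the function $\psi$ is $(4/n)$-Lipschitz.

For $x\in H_k$ with $x\le a$ or $x\ge b$, we have $g(x)=\xi\psi(x)$. For $x\in Q\setminus\{a,b\}$, the fresh bit excludes $\sigma(x)$ from $\Pi_v$ with probability at least $1/2$. The conditional expectation of $g(x)$ is then at least $2-1/3>1$. Every other element has $g(x)\ge5$.

Lemma 12 therefore applies with $c=M/11$ and $\kappa=4/n$, since $c\kappa(B-1)\le4\lambda/11$. The learner's expected total cost is nonnegative.

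**The comparator's loss.** Take any element of the copy selected after the last phase. In each phase, it projects to the selected $p_v$ or $\ell_v$, which belongs to every subplane used in that phase. It never pays the penalty, and its loss in phase $i$ is $-(M/33)B|\Xi_i|$. By (9),

$$\mathbb E[\mathcal R_T(\lambda)]\ge\frac{M}{66\sqrt6}\min\big\{T,\sqrt{(1+\bar\lambda n)kT}\big\}.$$

Either $k=T$ or $k\ge n/12$, and the theorem follows. □

## B LIMITATIONS

Both examples use a *diamond*, which consists of $\bot$, $\top$, and a set of pairwise incomparable atoms. Its height is two.

**Uniform convergence does not follow from bounded height.** Every $f$ with $f(\bot)=f(\top)=0$ and values in $\{0,M\}$ on the atoms is submodular. With $2^T$ atoms, choose $f_1,\dots,f_T$ so that the atoms realize every pattern in $\{0,M\}^T$. For independent uniform signs $\xi_t$, we get $\mathbb E\max_x\sum_t\xi_tf_t(x)=MT/2$. Theorem 5 nevertheless gives standard regret $O(M\sqrt T)$.

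**Bandit regret must depend on cardinality.** Take $2T$ atoms and choose one, $a^*$, uniformly at random. In every round, use the submodular loss that equals $0$ at $\bot$ and $\top$, equals $-M$ at $a^*$, and equals $M$ at every other atom. A learner that sees only its own loss ever plays $a^*$ with probability at most $1/2$. Its expected regret is therefore at least $MT/2$.
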